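\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathscr{P}}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Porosity and optimal maps]
{Porosity and existence of optimal transport maps in strongly non-branching metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


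\begin{abstract}
We prove that the Brenier theorem of Ambrosio and Rajala for strongly non-branching spaces holds without any assumption on the interpolating measures. The optimal plan is unique, the cost can be any increasing strictly convex $C^1$ function of the distance, and the initial measure only has to vanish on porous sets. We show by counterexamples that the two remaining geometric assumptions are sharp.
\end{abstract}

\maketitle

\section{Introduction}

Monge's problem asks for the cheapest way of rearranging one distribution of mass into another. For probability measures $\mu$ and $\nu$ on a geodesic metric space $(X,d)$, and a cost $c=h\circ d$, it consists in minimizing
\[
 \int_X c(x,T(x))\,d\mu(x)
\]
among the maps $T$ that push $\mu$ forward to $\nu$. The model case is $c=d^2$. Following Kantorovich, one minimizes instead
\begin{equation}\label{eq:K}
 \int_{X\times X}c(x,y)\,d\sigma(x,y)
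\end{equation}
among the transport plans, that is, the measures $\sigma$ with marginals $\mu$ and $\nu$. Optimal plans exist in great generality. The difficulty is to decide whether they are induced by maps, which are then called optimal maps.

For the quadratic cost and absolutely continuous $\mu$ this was settled by Brenier \cite{Br} in Euclidean spaces, by McCann \cite{Mc} on Riemannian manifolds and by Bertrand \cite{Be} on Alexandrov spaces. More singular initial measures are treated in \cite{GM,RSc}. In a general metric measure space $(X,d,m)$, most results combine a non-branching assumption with a bound on how fast $m$ can contract along geodesics. This approach began with Gigli \cite{Gi} and was continued in \cite{RSt,GRS,CH,CM}. It led to Kell's theorem \cite{Ke} for essentially non-branching spaces with a qualitatively non-degenerate measure. Li, Magnabosco and Schultz \cite{LMS} need no contraction bound. They assume instead either a metric twist condition or a locally uniform first variation inequality, each of which prescribes how the distances to two remote points vary at all small scales.

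Building on the metric Brenier theorem of \cite{AGS}, Ambrosio and Rajala obtained optimal maps by a blow-up argument. They call $X$ strongly non-branching if distinct geodesics with a common starting point move apart at a linear rate. Their main result, \cite[Theorem~4.3]{AR}, concerns the quadratic cost on such a space, with $m$ doubling and $\mu\ll m$. It says that an optimal geodesic plan $\pi$ is induced by a map provided that
\begin{itemize}
\item[(a)] $X$ has a non-branching tangent at $m$-almost every point;
\item[(b)] for small $s$ the time-$s$ marginal of $\pi$ has a density $\rho_s$ with respect to $m$, and
\[
 \limsup_{s\downarrow0}\int_X\rho_s\log\rho_s\,dm<\infty.
\]
\end{itemize}
Assumption (b) is again a bound on contraction. It is a condition on the unknown solution, and in the applications in \cite{AR} it is deduced from a lower curvature bound. We address two questions: whether (b) is needed, and how far the other assumptions can be relaxed in its absence.

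The answer to the first question is that (b) can be deleted. In a strongly non-branching doubling space satisfying (a), every $\mu\ll m$ is sent to every $\nu$ at finite cost by a unique optimal plan, and this plan is induced by a map. Our main result, Theorem~\ref{thm:main}, proves more. It allows any increasing strictly convex $C^1$ function $h$. It uses no reference measure and no local compactness, since $\mu$ is only required to vanish on sets that are porous along geodesics. If $X$ is doubling and its tangents at $\mu$-almost every point are strictly convex normed spaces of dimension at most $n$, it is also enough that $\mu$ vanish on sets of Hausdorff dimension at most $n-1$. Example~\ref{ex:new} is a case covered by our theorem in which (b), the contraction bounds and the two conditions of \cite{LMS} all fail.

The proof rests on Theorem~\ref{thm:structure}, which holds in every complete separable geodesic space. Outside a $\sigma$-porous set, all the transport geodesics leaving a point have the same length, and if two of them separate linearly then the space almost branches at every small scale around that point. The blow-up in \cite{AR} extends the two geodesics backwards, and (b) is what provides the extension. We move forwards along one of them, find nearby a second point where the mass splits, and show that the branching takes place there. The use of density points together with monotonicity goes back to Champion, De Pascale and Juutinen \cite{CDJ,CD}. In metric spaces, arguments of this kind appear in the proof of \cite[Theorem~4.5]{AR} and in \cite{RSc,LMS}. As a by-product we obtain the differentiability of Kantorovich potentials along almost every transport geodesic, again with no assumption on the interpolating measures.

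As for the second question, neither of the two geometric assumptions can be dispensed with. For every norm on $\R^n$, $n\ge3$, that is not strictly convex, Theorem~\ref{thm:tangent} gives a strongly non-branching distance on $\R^n$, a doubling measure $m$ and a measure $\mu\ll m$ for which the Brenier theorem fails, the tangents on the support of $\mu$ being given by that norm. This distance is bi-Lipschitz equivalent to the Euclidean one, and its geodesics are the straight segments. Theorem~\ref{thm:rate} shows that the linear rate of separation in Theorem~\ref{thm:main} cannot be replaced by any slower rate, even when the tangents are Euclidean.

\section{Non-branching spaces and porous sets}\label{sec:spaces}

Throughout the paper $(X,d)$ is a complete separable geodesic metric space and $\PP(X)$ is the set of its Borel probability measures. We write $\Geo(X)$ for the set of curves $\gamma\colon[0,1]\to X$ such that $d(\gamma_s,\gamma_t)=|s-t|\,l(\gamma)$, where $l(\gamma)=d(\gamma_0,\gamma_1)$. With the uniform distance it is complete and separable.

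A measure $m$ is \emph{doubling} if balls have positive finite measure and $m(B(x,2r))\le Mm(B(x,r))$ with $M$ independent of $x$ and $r$. It is \emph{locally doubling} if each point has a neighbourhood in which this holds for small radii. The space $X$ is \emph{doubling} if every ball is covered by a bounded number of balls of half the radius.

We use the following pointwise form of the condition introduced in \cite{AR}.

\begin{definition}
Two geodesics $\gamma,\tilde\gamma\in\Geo(X)$ with $\gamma_0=\tilde\gamma_0$ \emph{separate linearly} if
\[
 \liminf_{t\downarrow0}\frac{d(\gamma_t,\tilde\gamma_t)}{t}>0.
\]
The space is \emph{strongly non-branching at $x$} if any two distinct elements of $\Geo(X)$ starting at $x$ separate linearly. It is \emph{strongly non-branching} if this holds at every point.
\end{definition}

In \cite{AR} only pairs with $\gamma_1\ne\tilde\gamma_1$ are considered. This gives the same notion, as one sees by restricting two distinct geodesics to an interval $[0,s]$ with $\gamma_s\ne\tilde\gamma_s$.

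A geodesic space is \emph{non-branching} if two geodesics that agree at time $0$ and at some time in $(0,1)$ coincide. A \emph{tangent} of $X$ at $x$ is a proper metric space which is the pointed Gromov--Hausdorff limit of $(X,d/r_j,x)$ for some sequence $r_j\downarrow0$. Tangents are geodesic. If $X$ is doubling, every sequence $r_j\downarrow0$ has a subsequence that produces a tangent. What we need from the tangents can be stated without passing to a limit.

\begin{definition}\label{def:fork}
A point $x\in X$ is a \emph{fork point} if there are $\delta>0$ and, for all small $r>0$, points $p_r,q_r,\tilde q_r$ such that $d(q_r,\tilde q_r)\ge\delta r$ and, as $r\downarrow0$,
\[
 \frac{d(x,p_r)}r,\ \frac{d(p_r,q_r)}r,\ \frac{d(p_r,\tilde q_r)}r\to1,
 \qquad
 \frac{d(x,q_r)}r,\ \frac{d(x,\tilde q_r)}r\to2.
\]
\end{definition}

\begin{proposition}\label{prop:fork}
If $X$ has a non-branching tangent at $x$, then $x$ is not a fork point.
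\end{proposition}

\begin{proof}
Let $Y$ be a tangent at a fork point $x$. Along a subsequence of the scales defining $Y$, the points $x,p_r,q_r,\tilde q_r$ converge to points $o,p,q,\tilde q$ of $Y$. Here $q\ne\tilde q$, and $p$ is a midpoint both of $o,q$ and of $o,\tilde q$. A geodesic from $o$ to $p$ can thus be continued to $q$ and to $\tilde q$, so $Y$ branches.
\end{proof}

We now describe the initial measures. In a strictly convex Banach space the next notion is the directional porosity studied in \cite{PZ}.

\begin{definition}
A set $A\subset X$ is \emph{geodesically porous} if every $x\in A$ is the starting point of some $\gamma\in\Geo(X)$ with
\begin{equation}\label{eq:porous}
 \limsup_{t\downarrow0}\frac{d(\gamma_t,A)}{t}>0.
\end{equation}
A measure $\mu\in\PP(X)$ is \emph{geodesically diffuse} if every geodesically porous set is contained in a Borel set of $\mu$-measure zero.
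\end{definition}

\begin{proposition}\label{prop:diffuse}
If $m$ is locally doubling, every $\mu\in\PP(X)$ with $\mu\ll m$ is geodesically diffuse.
\end{proposition}

\begin{proof}
Let $x\in A$ and $\gamma$ satisfy \eqref{eq:porous}. For some $\epsilon>0$ and arbitrarily small $t$, the ball $B(\gamma_t,\epsilon t)$ misses $\overline A$. It is contained in $B(x,(l(\gamma)+\epsilon)t)$, and by the doubling property it carries a fixed fraction of the measure of this larger ball. So no point of $A$ is a density point of $\overline A$, and the Lebesgue density theorem gives the claim.
\end{proof}

\section{Monotone sets along geodesics}\label{sec:monotone}

From now on $c=h\circ d$, where $h\colon[0,\infty)\to[0,\infty)$ is increasing, strictly convex and of class $C^1$. In particular $h'$ is strictly increasing, and it is positive on $(0,\infty)$. A set $\Gamma\subset X\times X$ is \emph{monotone} if
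\begin{equation}\label{eq:monotone}
 c(x,y)+c(x',y')\le c(x,y')+c(x',y)\qquad\text{for all }(x,y),(x',y')\in\Gamma.
\end{equation}
In this section we fix a monotone set $\Gamma$, which need not be measurable, and put
\[
 G=\{\gamma\in\Geo(X):(\gamma_0,\gamma_1)\in\Gamma\},\qquad G_x=\{\gamma\in G:\gamma_0=x\}.
\]
Let $P_0$ be the set of pairs $(\gamma,\tilde\gamma)\in G\times G$ with $\gamma_0=\tilde\gamma_0$. For an integer $k\ge1$ let
\[
 P_k=\{(\gamma,\tilde\gamma)\in P_0: d(\gamma_t,\tilde\gamma_t)\ge t/k\text{ for all }t\le1/k\}.
\]
A pair in $P_0$ separates linearly exactly when it belongs to $P_k$ for some $k\ge1$.

The basic estimate says that a geodesic of $G$ which starts near $\gamma_t$, and is asymptotically no longer than $\gamma$, almost prolongs $\gamma|_{[0,t]}$.

\begin{lemma}\label{lem:prolong}
Let $\gamma\in G_x$ have length $l>0$. Suppose that $t_j\downarrow0$ and $\eta^j\in G$ satisfy
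\[
 d(\eta^j_0,\gamma_{t_j})=o(t_j)\qquad\text{and}\qquad l(\eta^j)\to\tilde l\le l.
\]
Then $\tilde l=l$ and
\begin{equation}\label{eq:prolong}
 d(x,\eta^j_1)=l(\eta^j)+t_jl+o(t_j),\qquad d(x,\eta^j_{t_j})=2t_jl+o(t_j).
\end{equation}
\end{lemma}

\begin{proof}
Write $l_j=l(\eta^j)$ and $\Delta_j=d(x,\eta^j_1)-l_j$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
 |\Delta_j|\le d(x,\eta^j_0)=t_jl+o(t_j),\qquad d(\eta^j_0,\gamma_1)=l-t_jl+o(t_j).
\end{equation}
By \eqref{eq:monotone} we have $h(l)-h(d(\eta^j_0,\gamma_1))\le h(l_j+\Delta_j)-h(l_j)$. Since $h$ is $C^1$, this yields
\[
 h'(l)\,t_jl\le h'(\tilde l)\,\Delta_j+o(t_j).
\]
Comparing with \eqref{eq:triangle} we get $h'(l)\le h'(\tilde l)$, hence $\tilde l=l$. Dividing by $h'(l)>0$ we then get $\Delta_j=t_jl+o(t_j)$, which is the first formula in \eqref{eq:prolong}. The second follows from
\[
 \Delta_j+t_jl_j=d(x,\eta^j_1)-d(\eta^j_{t_j},\eta^j_1)\le d(x,\eta^j_{t_j})\le d(x,\eta^j_0)+t_jl_j.\qedhere
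\]
\end{proof}

\begin{theorem}\label{thm:structure}
There is a countable union $N$ of geodesically porous sets such that the following hold for all $x\in X\setminus N$ and all $\gamma,\tilde\gamma\in G_x$.
\begin{itemize}
\item[(i)] There are $\tilde\eta^t\in G$, defined for small $t>0$, such that $\tilde\eta^t\to\tilde\gamma$ and $d(\tilde\eta^t_0,\gamma_t)=o(t)$ as $t\downarrow0$.
\item[(ii)] $l(\gamma)=l(\tilde\gamma)$.
\item[(iii)] If $\gamma$ and $\tilde\gamma$ separate linearly, then $x$ is a fork point.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathscr U$ be a countable base of the topology of $\Geo(X)\times\Geo(X)$. For $k\ge0$ and $U\in\mathscr U$ set
\[
 A_{k,U}=\{\eta_0:(\eta,\tilde\eta)\in P_k\cap U\}.
\]
Let $N_{k,U}$ consist of the points of $A_{k,U}$ at which some geodesic satisfying \eqref{eq:porous} with $A=A_{k,U}$ starts. Since $d(\cdot,N_{k,U})\ge d(\cdot,A_{k,U})$, the set $N_{k,U}$ is geodesically porous. We let $N$ be the union of all these sets.

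Take $x\notin N$, $k\ge0$ and a pair $(\gamma,\tilde\gamma)\in P_k$ starting at $x$. Choose neighbourhoods $U_j\in\mathscr U$ of this pair with diameters tending to zero. As $x\in A_{k,U_j}\setminus N_{k,U_j}$, there is a strictly decreasing sequence $s_j\to0$ such that $d(\gamma_t,A_{k,U_j})<t/j$ for $0<t\le s_j$. For $t\in(s_{j+1},s_j]$ we select a pair in $P_k\cap U_j$ starting within distance $t/j$ of $\gamma_t$. In this way we obtain, for all small $t$, pairs with
\begin{equation}\label{eq:pairs}
 (\eta^t,\tilde\eta^t)\in P_k,\qquad(\eta^t,\tilde\eta^t)\to(\gamma,\tilde\gamma),\qquad d(\eta^t_0,\gamma_t)=d(\tilde\eta^t_0,\gamma_t)=o(t).
\end{equation}

The case $k=0$ proves (i). Applied to $\tilde\eta^t$, Lemma~\ref{lem:prolong} excludes $l(\tilde\gamma)<l(\gamma)$. Exchanging the roles of the two geodesics, we get (ii).

In the situation of (iii) the common length $l$ is positive and \eqref{eq:pairs} holds for some $k\ge1$. For $r=tl$ put
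\[
 p_r=\eta^t_0=\tilde\eta^t_0,\qquad q_r=\eta^t_t,\qquad\tilde q_r=\tilde\eta^t_t.
\]
By \eqref{eq:pairs}, the distances from $p_r$ to $x$, $q_r$ and $\tilde q_r$ are $r+o(r)$, and $d(q_r,\tilde q_r)\ge r/(kl)$ for small $r$. Lemma~\ref{lem:prolong} applies to both $\eta^t$ and $\tilde\eta^t$ along any sequence $t_j\downarrow0$. It shows that the distances from $x$ to $q_r$ and $\tilde q_r$ are $2r+o(r)$. Thus $x$ is a fork point.
\end{proof}

When more is known about the tangents, the dimension of the exceptional set can be estimated. We start with the model case. It is a statement of classical type, compare \cite{Z,GM,RSc}, and we include a proof because the norm need not be smooth.

\begin{proposition}\label{prop:normed}
Let $X$ be a strictly convex normed space of dimension $n\ge1$. The set of points $x$ for which $(x,y)\in\Gamma$ holds for more than one $y$ is covered by countably many Lipschitz graphs over hyperplanes.
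\end{proposition}

\begin{proof}
For $U$ in a countable base of $X$, let $A_U$ be the set of $x$ such that $(x,x+w)\in\Gamma$ for some $w\in U$. Suppose that $(x,x+v),(x,x+\tilde v)\in\Gamma$, where $v\ne\tilde v$ and $\|\tilde v\|\le\|v\|$. We claim that
\[
 \liminf_{t\downarrow0}\frac{d(x+tv,A_U)}t>0\qquad\text{for some }U\ni\tilde v.
\]
Otherwise there are $t_j\downarrow0$ and $(x_j,x_j+w_j)\in\Gamma$ with $x_j=x+t_jv+o(t_j)$ and $w_j\to\tilde v$. Lemma~\ref{lem:prolong} then gives $\|\tilde v\|=\|v\|$ and $\|v+\tilde v\|=2\|v\|$, contrary to strict convexity.

Hence $x\in A_U$, and $A_U\cap(x+V)\cap B(x,r)=\emptyset$ for some nonempty open cone $V$ and some $r>0$. Both $V$ and $r$ can be taken from countable families. If two points share the same $U,V,r$ and are less than $r$ apart, their difference lies outside $V\cup(-V)$. So the points with given $U,V,r$ lie locally on a Lipschitz graph.
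\end{proof}

For $n\ge1$ let $R_n$ be the set of points of $X$ at which every tangent is isometric to a strictly convex normed space of dimension at most $n$. The next proof follows the scheme of Federer's dimension reduction.

\begin{proposition}\label{prop:dimension}
Let $X$ be doubling. The set of $x\in R_n$ such that $G_x$ contains two linearly separating geodesics has Hausdorff dimension at most $n-1$.
\end{proposition}

\begin{proof}
Fix $k\ge1$, and let $A$ be the set of points of $R_n$ at which a pair in $P_k$ with both lengths at most $k$ starts. It suffices to exclude that $\HH^s(A)>0$ for some $s>n-1$. In that case the density theorem for the Hausdorff content \cite[2.10.19(2)]{F}, which is valid for arbitrary sets, gives $x\in A$, $\epsilon>0$ and $r_j\downarrow0$ with
\[
 \HH^s_\infty(A_j)\ge\epsilon r_j^s,\qquad\text{where }A_j=A\cap\overline B(x,r_j).
\]
Consider the sets
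\[
 \Gamma_j=\{(\gamma_0,\gamma_{r_j}):\gamma\in G,\ \gamma_0\in A_j,\ l(\gamma)\le k\}.
\]
For $\gamma,\eta\in G$ and $0<t<1$, the triangle inequality and the convexity of $h$ give
\[
 c(\gamma_0,\eta_1)\le t\,h\bigl(d(\gamma_0,\eta_t)/t\bigr)+(1-t)\,h(l(\eta)).
\]
We add the same inequality with $\gamma$ and $\eta$ exchanged and use \eqref{eq:monotone} to find
\[
 h(l(\gamma))+h(l(\eta))\le h\bigl(d(\gamma_0,\eta_t)/t\bigr)+h\bigl(d(\eta_0,\gamma_t)/t\bigr).
\]
With $t=r_j$ this says that $\Gamma_j$ is monotone in the space $(X,d/r_j)$.

Passing to a subsequence, we embed the spaces $(\overline B(x,(k+1)r_j),d/r_j)$ isometrically in a compact space $Z$, so that they converge in the Hausdorff distance to a ball of a tangent $Y$. We may also assume that the closures of $A_j$ and $\Gamma_j$ converge to compact sets $A_\infty\subset Y$ and $\Gamma_\infty\subset Y\times Y$. An open cover of $A_\infty$ in $Z$ covers $A_j$ for large $j$, so $\HH^s_\infty(A_\infty)\ge\epsilon$. The set $\Gamma_\infty$ is monotone. By the definition of $P_k$, each point of $A_\infty$ is paired in $\Gamma_\infty$ with two points at distance at least $1/k$ from each other. Since $x\in R_n$ and $s>n-1$, this contradicts Proposition~\ref{prop:normed}.
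\end{proof}

\section{Optimal maps in metric spaces}\label{sec:transport}

\subsection{Standard facts on transport plans}

Let $\mu,\nu\in\PP(X)$. We say that their \emph{transport cost is finite} if \eqref{eq:K} is finite for some plan. In that case optimal plans exist, and each of them is concentrated on a $c$-cyclically monotone set \cite[Theorems~4.1 and~5.10]{V}. As $c$ is continuous, the support of an optimal plan is monotone.

Write $e_t(\gamma)=\gamma_t$. An \emph{optimal geodesic plan} is a measure $\pi\in\PP(\Geo(X))$ such that $(e_0,e_1)_\#\pi$ is an optimal plan. Every optimal plan arises in this way, by a measurable selection of geodesics. A \emph{Kantorovich potential} for $\pi$ is a function $\varphi\colon X\to\R\cup\{-\infty\}$ for which there is $\psi\colon X\to\R\cup\{-\infty\}$ such that $\varphi(x)+\psi(y)\le c(x,y)$ everywhere, with equality at $(\gamma_0,\gamma_1)$ for $\pi$-a.e.\ $\gamma$.

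\subsection{The Brenier theorem without entropy bounds}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(X,d)$ be a complete separable geodesic space and let $c=h\circ d$, with $h\colon[0,\infty)\to[0,\infty)$ increasing, strictly convex and $C^1$. Let $\mu\in\PP(X)$ be such that $X$ is strongly non-branching at $\mu$-a.e.\ point. Assume one of the following:
\begin{itemize}
\item[(A)] $\mu$ is geodesically diffuse and $\mu$-a.e.\ point is not a fork point;
\item[(B)] $X$ is doubling and, for some $n\ge1$, $\mu$-a.e.\ point belongs to $R_n$ and $\mu$ vanishes on Borel sets of Hausdorff dimension at most $n-1$.
\end{itemize}
Then, for every $\nu\in\PP(X)$ with finite transport cost from $\mu$, there is exactly one optimal geodesic plan. It has the form $S_\#\mu$ for a Borel map $S\colon X\to\Geo(X)$ with $e_0\circ S=\mathrm{id}$ $\mu$-a.e. In particular the optimal plan is unique, and it is induced by the map $T=e_1\circ S$.
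\end{theorem}

\begin{proof}
Let $\pi$ be an optimal geodesic plan. We apply Section~\ref{sec:monotone} to the support $\Gamma$ of $(e_0,e_1)_\#\pi$, so that $G$ is closed and $\pi(G)=1$. For $\mu$-a.e.\ $x$, no two elements of $G_x$ separate linearly. Under (A) this is Theorem~\ref{thm:structure}(iii). Under (B) it is Proposition~\ref{prop:dimension}, since every set is contained in a Borel set of the same dimension. By strong non-branching, $G_x$ therefore has at most one element for $\mu$-a.e.\ $x$.

Disintegrate $\pi=\int\pi_x\,d\mu(x)$ with respect to $e_0$. For $\mu$-a.e.\ $x$ the measure $\pi_x$ is concentrated on $G_x$, so it is a Dirac mass $\delta_{S(x)}$. If $\pi'$ is another optimal geodesic plan, the same conclusion holds for $\frac12(\pi+\pi')$, which forces $\pi'=\pi$. The last assertion follows because every optimal plan lifts to an optimal geodesic plan.
\end{proof}

Propositions~\ref{prop:fork} and~\ref{prop:diffuse} give the following special case. For $h(r)=r^2$ it contains \cite[Theorem~4.3]{AR}, with assumption (b) removed and with uniqueness added.

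\begin{corollary}\label{cor:doubling}
Let $X$ be strongly non-branching, let $m$ be locally doubling and let $\mu\in\PP(X)$ satisfy $\mu\ll m$. If $X$ has a non-branching tangent at $\mu$-a.e.\ point, then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{remark}\label{rem:LMS}
The first variation inequality of \cite[Definition~3.5]{LMS} is the following. Each triple consisting of a point and two distinct points equidistant from it has a neighbourhood, and a constant $\rho>0$, such that for every $(x,y,\tilde y)$ in that neighbourhood some geodesic $\gamma$ from $x$ to $y$ satisfies
\begin{equation}\label{eq:LMS}
 \liminf_{t\downarrow0}\frac{d(\gamma_t,\tilde y)-d(x,\tilde y)}t\ge-(1-\rho)\,d(x,y).
\end{equation}
In a non-branching space with this property, Theorem~\ref{thm:structure} also gives a unique optimal plan, induced by a map, for all our costs and all geodesically diffuse $\mu$.

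Indeed, let $x\notin N$ and let $\gamma,\tilde\gamma\in G_x$ have different endpoints and common length $l$. For $s>0$ the only geodesic from $\gamma_s$ to $\gamma_1$ is a piece of $\gamma$, so \eqref{eq:LMS} can be integrated along $\gamma$. This gives $d(x,\tilde y)-d(\gamma_t,\tilde y)\le(1-\rho)tl$ for all small $t$, uniformly for $\tilde y$ near $\tilde\gamma_1$. The choice $\tilde y=\tilde\eta^t_1$ from Theorem~\ref{thm:structure}(i) contradicts \eqref{eq:prolong}.
\end{remark}

Case (A) applies also to spaces which carry no doubling measure. For instance, a separable uniformly convex Banach space is strongly non-branching and has no fork points. Its nondegenerate Gaussian measures are geodesically diffuse, because Lipschitz functions are G\^ateaux differentiable almost everywhere \cite{Ph}, while $d(\cdot,A)$ is not G\^ateaux differentiable at any point of a geodesically porous set $A$. Case (B) involves neither a curvature bound nor charts. In Alexandrov spaces, where both are available, a finer condition on $\mu$ is known for the quadratic cost \cite{RSc}.

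Theorem~\ref{thm:main} does not contain the results of \cite{CH,CM,Ke}, which apply to spaces such as the Heisenberg group that are not strongly non-branching. Nor do we remove (b) from the variant in \cite[Remark~4.4]{AR}, where linear separation is assumed only along a sequence of times.

We close the section with the differentiability of potentials. For the quadratic cost it was proved in \cite[Theorem~4.5]{AR} on bounded doubling spaces, assuming among other things that the interpolating measures are absolutely continuous. The potentials considered there are Lipschitz. No non-branching assumption is involved.

\begin{theorem}\label{thm:potential}
Let $\mu$ be geodesically diffuse and let $\pi$ be an optimal geodesic plan starting from $\mu$. Then $l(\gamma)$ is $\pi$-a.e.\ a function of $\gamma_0$. If $\varphi$ is a locally Lipschitz Kantorovich potential for $\pi$, then for $\pi$-a.e.\ $\gamma$
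\[
 \varphi(\gamma_t)=\varphi(\gamma_0)-t\,l(\gamma)\,h'(l(\gamma))+o(t)\qquad\text{as }t\downarrow0.
\]
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:structure}(ii) for the support of $(e_0,e_1)_\#\pi$. For the second we use the monotone set $\Gamma=\{(x,y):\varphi(x)+\psi(y)=c(x,y)\}$. For $\pi$-a.e.\ $\gamma$ we have $\gamma\in G$ and $\gamma_0\notin N$. Writing $l=l(\gamma)$, we get
\[
 \varphi(\gamma_0)-\varphi(\gamma_t)\ge h(l)-h(l-tl)=t\,l\,h'(l)+o(t).
\]
Now let $\tilde\eta^t$ be given by Theorem~\ref{thm:structure}(i) with $\tilde\gamma=\gamma$, and let $l_t=l(\tilde\eta^t)$, so that $l_t\to l$. Then
\[
 \varphi(\gamma_0)-\varphi(\tilde\eta^t_0)\le c(\gamma_0,\tilde\eta^t_1)-h(l_t)\le h(l_t+tl+o(t))-h(l_t)=t\,l\,h'(l)+o(t).
\]
Finally $\varphi(\tilde\eta^t_0)=\varphi(\gamma_t)+o(t)$, because $\varphi$ is Lipschitz near $\gamma_0$.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:examples}

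\subsection{A general construction}

Our examples are distances on $\R^n$. The Euclidean norm is denoted by $|\cdot|$, and in this section balls are Euclidean. We rely on a theorem of K\"aenm\"aki, Rajala and Suomala \cite{KRS}: for every $\epsilon>0$, a complete doubling metric space carries a doubling measure concentrated on a set of packing dimension at most $\epsilon$.

\begin{lemma}\label{lem:thin}
Let $z$ be a nonzero linear function on $\R^n$, $n\ge2$. There are a doubling measure $m$ on $\R^n$ and a compact set $K_0$ such that $m(K_0)>0$, $\dim_H(K_0\times K_0)<1$ and $z$ is injective on $K_0$.
\end{lemma}

\begin{proof}
By the theorem just quoted, some doubling measure $m$ charges a compact set $K_0$ of packing dimension at most $1/3$. Then $\dim_H(K_0\times K_0)\le2/3$, so the set
\[
 D=\{(x-y)/|x-y|:x,y\in K_0,\ x\ne y\}
\]
is $\HH^1$-null. The hyperplanes through the origin that meet a ball of radius $r$ centred on the unit sphere have measure $O(r)$. Hence almost every such hyperplane misses $D$. After rotating $m$ and $K_0$, we may assume that $\ker z$ is one of them.
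\end{proof}

The distances will be sums of increments of functions that are monotone along a prescribed family of curves. This device comes from Busemann's approach to Hilbert's fourth problem \cite{Bu}. The additional point here is that the injectivity of $z$ lets us cancel the effect of these functions on the potentials.

Let $d_0$ be a distance on $\R^n$ that is bi-Lipschitz equivalent to the Euclidean one. Let $\LL$ be a family of subsets of $(\R^n,d_0)$ isometric to $\R$, called \emph{lines}, such that any two distinct points $x,y$ lie on exactly one line. We write $[x,y]$ for the arc of this line between $x$ and $y$, and put $[x,x]=\{x\}$. A continuous function is \emph{$\LL$-monotone} if it is nondecreasing or nonincreasing along each line.

Suppose we are given a nonempty compact set $K$, $\LL$-monotone functions $z,f_1,f_2,\dots$, and a function $u_0$ which is $1$-Lipschitz for $d_0$, with the following properties.
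\begin{itemize}
\item[(1)] The function $z$ is injective on $K$, and no $f_k$ has a zero in $K$.
\item[(2)] If $d_0(x,p)+d_0(p,y)=d_0(x,y)$ and $p\notin[x,y]$, then $f_k(p)f_k(x)<0$ and $f_k(p)f_k(y)<0$ for some $k$.
\item[(3)] Through each $x\in K$ pass two distinct lines $L^1_x$ and $L^2_x$. They are oriented by bijective parametrizations $\Phi^i(\cdot,x)\colon\R\to L^i_x$ with $\Phi^i(0,x)=x$, where $\Phi^i$ is continuous on $\R\times K$.
\item[(4)] Along each $L^i_x$ the function $z$ is constant and $u_0$ increases with unit $d_0$-speed. There are signs $s^i_k\in\{-1,1\}$, independent of $x$, such that $s^i_kf_k$ is nondecreasing along $L^i_x$.
\end{itemize}

\begin{proposition}\label{prop:construction}
Under these assumptions there is a proper geodesic distance $d$ on $\R^n$, inducing the usual topology, with the following properties.
\begin{itemize}
\item[(i)] The geodesics of $d$ are exactly the arcs $[x,y]$. In particular $d$ is non-branching.
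\item[(ii)] For all $x,y$,
\[
 0\le d(x,y)-d_0(x,y)\le|z(x)-z(y)|+\sup_k|f_k(x)-f_k(y)|.
\]
Moreover $d-d_0\le r^2$ on every ball of radius $r$ centred in $K$.
\item[(iii)] For every probability measure $\mu$ on $K$ there is a compactly supported $\nu$ such that, for each of our costs $h\circ d$, the optimal plan from $\mu$ to $\nu$ is unique and is not induced by a map.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $a_k>0$ with $|f_k|>a_k$ on $K$, and let $g_k=\max\{-a_k,\min\{a_k,f_k\}\}$. By (1), the sets $z(K\cap\{f_k>0\})$ and $z(K\cap\{f_k<0\})$ are compact and disjoint. So there is $H_k\in C_c^\infty(\R)$, locally constant near $z(K)$, such that
\begin{equation}\label{eq:cancel}
 H_k\circ z=g_k\qquad\text{on }K.
\end{equation}
Define
\[
 d_k(x,y)=|g_k(x)-g_k(y)|+\Bigl|\int_{z(x)}^{z(y)}|H_k'(s)|\,ds\Bigr|.
\]
This is a bounded continuous pseudodistance, and it is additive along every line. There is $r_k\in(0,1)$ such that $d_k$ vanishes identically on each ball of radius $r_k$ centred in $K$. We choose $\epsilon_k>0$ with
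\[
 \epsilon_k\sup d_k\le2^{-k}r_k^2,\qquad\epsilon_k(1+\sup|H_k'|)\le2^{-k},
\]
and put $d=d_0+\sum_{k\ge1}\epsilon_kd_k$. Both estimates in (ii) follow from this choice; for the second, note that only the terms with $r_k<r$ contribute. The series converges uniformly and $d\ge d_0$, so $d$ is proper and induces the usual topology.

Since $d$ is additive along lines, the arcs $[x,y]$ are geodesics. Conversely, suppose that $d(x,p)+d(p,y)=d(x,y)$. Equality must then hold in the triangle inequality for each summand. Thus $d_0(x,p)+d_0(p,y)=d_0(x,y)$, and $g_k(p)$ lies between $g_k(x)$ and $g_k(y)$ for all $k$. As $g_k$ has the sign of $f_k$, assumption (2) gives $p\in[x,y]$. This proves (i).

For (iii), consider the functions
\[
 u_i=u_0+\sum_{k\ge1}\epsilon_ks^i_k\,(g_k-H_k\circ z),\qquad i=1,2.
\]
The function $g_k-H_k\circ z$ vanishes on $K$ by \eqref{eq:cancel}, and its increments are bounded by $d_k$. Hence the series converge, $u_1$ and $u_2$ are $1$-Lipschitz for $d$, and $u_1=u_2$ on $K$. By (4), $u_i$ increases with unit $d$-speed along $L^i_x$. It follows that the $1$-Lipschitz function $u=\max\{u_1,u_2\}$ increases with unit speed along the forward half-lines of both $L^1_x$ and $L^2_x$ issuing from $x\in K$.

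Let $T_i(x)$ be the point of $L^i_x$ at $d$-distance $1$ ahead of $x$. By (3), the maps $T_i$ are continuous on $K$ and $T_1(x)\ne T_2(x)$. Put
\[
 \sigma_0=\tfrac12(\mathrm{id},T_1)_\#\mu+\tfrac12(\mathrm{id},T_2)_\#\mu,
\]
and let $\nu$ be the second marginal of $\sigma_0$. This plan is not induced by a map, and its cost is $h(1)$. For any plan $\sigma$ from $\mu$ to $\nu$, Jensen's inequality gives
\[
 \int c\,d\sigma\ge h\Bigl(\int d(x',y)\,d\sigma(x',y)\Bigr)\ge h\Bigl(\int u\,d\nu-\int u\,d\mu\Bigr)=h(1).
\]
So $\sigma_0$ is optimal, and any optimal $\sigma$ is concentrated on pairs $(x',y)$ with $x'\in K$, $y\in T_1(K)\cup T_2(K)$ and $u(y)-u(x')=d(x',y)$.

Take such a pair, with $y=T_i(x)$, and let $y'$ be a point of $L^i_x$ beyond $y$. Then
\[
 d(x',y')\ge u(y')-u(x')=d(x',y)+d(y,y').
\]
By (i) we have $y\in[x',y']$, and therefore $x'\in L^i_x$. Thus $x'$ is the only point of $K$ with $z(x')=z(y)$. This determines $\sigma$ from $\nu$, so $\sigma=\sigma_0$.
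\end{proof}

\subsection{The assumption on the tangents}

By Corollary~\ref{cor:doubling}, the Brenier theorem holds in a strongly non-branching doubling space whose tangents are given by strictly convex norms. In dimension at least three, no other norm has this property.

\begin{theorem}\label{thm:tangent}
Let $n\ge3$ and let $\|\cdot\|$ be a norm on $\R^n$ that is not strictly convex. There are a geodesic distance $d$ on $\R^n$, a doubling measure $m$ and compactly supported probability measures $\mu\ll m$ and $\nu$ such that:
\begin{itemize}
\item[(i)] $d$ is bi-Lipschitz equivalent to the Euclidean distance, its geodesics are exactly the straight segments, and it is strongly non-branching;
\item[(ii)] the only tangent at any point of the support of $\mu$ is $(\R^n,\|\cdot\|)$;
\item[(iii)] for each of our costs, no optimal plan from $\mu$ to $\nu$ is induced by a map.
\end{itemize}
\end{theorem}

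\begin{proof}
Let $d_0$ be the distance of the norm and $\LL$ the family of straight lines. There are distinct unit vectors $v_1,v_2$ and a linear function $u_0$ of norm one with $u_0(v_1)=u_0(v_2)=1$. Since $n\ge3$, some nonzero linear function $z$ vanishes on $v_1$ and $v_2$. Take $m$ and $K_0$ from Lemma~\ref{lem:thin}.

All but countably many level sets of a continuous function are $m$-null. So there is a countable dense set of affine functions whose zero sets are $m$-null. We multiply them by positive constants to make them $1$-Lipschitz, and call them $f_k$. Let $K\subset K_0$ be a compact set of positive measure that misses all their zero sets. Then (1) holds. Property (2) holds because a point outside a segment is strictly separated from it by a hyperplane. Properties (3) and (4) hold with $\Phi^i(r,x)=x+rv_i$.

We apply Proposition~\ref{prop:construction} with $\mu=m|_K/m(K)$. The estimates in its part (ii) give the bi-Lipschitz equivalence and identify the tangents on $K$. In particular $m$ is doubling for $d$. It remains to check strong non-branching. Two geodesics from the same point with different lengths separate linearly by the triangle inequality. Two distinct ones with the same length run along different Euclidean half-lines, so they separate linearly by the bi-Lipschitz equivalence.
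\end{proof}

\subsection{The rate of separation}

In the next example condition (A) of Theorem~\ref{thm:main} holds, and strong non-branching fails by as little as we wish.

\begin{theorem}\label{thm:rate}
Let $\theta$ be an increasing homeomorphism of $[0,\infty)$ with $\theta(t)=o(t)$ as $t\downarrow0$. There are a proper non-branching geodesic distance $d$ on $\R^3$ and compactly supported probability measures $\mu,\nu$ such that:
\begin{itemize}
\item[(i)] any two distinct geodesics with $\gamma_0=\tilde\gamma_0$ satisfy $d(\gamma_t,\tilde\gamma_t)\ge\theta(t)$ for all small $t$;
\item[(ii)] $\mu$ is geodesically diffuse, and the only tangent at any point of its support is the Euclidean space $\R^3$;
\item[(iii)] for each of our costs, no optimal plan from $\mu$ to $\nu$ is induced by a map.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a weight.} Take $m$ and $K_0$ from Lemma~\ref{lem:thin} with $z(x)=x_3$. The projection $C$ of $K_0$ to the $x_2$-axis is compact and has Lebesgue measure zero. The function
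\[
 \lambda(r)=\inf_{0<s\le r}\bigl(\theta^{-1}(s)/s\bigr)^{1/4}
\]
is nonincreasing and tends to infinity as $r\downarrow0$. For $j\ge1$ choose $\delta_j>0$ with $\delta_{j+1}\le\delta_j/2$ and $\lambda(\delta_j)\ge j+3$. Let $\chi_j\colon\R\to[0,1]$ be continuous and equal to $1$ near $C$, with support of measure at most $\delta_j$ contained in the $1/j$-neighbourhood of $C$. Put
\[
 w=\Bigl(1+\sum_j\chi_j\Bigr)^{-1},\qquad\Omega(r)=r+\sum_j\min\{r,\delta_j\}.
\]
Then $w\colon\R\to[0,1]$ is continuous and vanishes exactly on $C$. The integral of $1/w$ over an interval of length $r$ is at most $\Omega(r)$.

The function $\Omega$ is increasing, $\Omega(r)\ge r$, and $\Omega(r)/r$ is nonincreasing. In particular $\Omega(Mr)\le M\Omega(r)$ for $M\ge1$. If $\delta_{j+1}\le r<\delta_j$, then $\Omega(r)\le(j+3)r\le r\lambda(r)$. So the third iterate $\Omega_3=\Omega\circ\Omega\circ\Omega$ satisfies $\Omega_3(r)\le r\lambda(r)^3$ for small $r$, and
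\begin{equation}\label{eq:Omega}
 \Omega_3(\theta(t))\le\theta(t)^{1/4}t^{3/4}=o(t).
\end{equation}

\emph{Step 2: a distance in the plane.} For $a\in\R$, $s\notin C$ and $x\in\R^2$ let
\[
 q_a(s)=\frac{a}{\sqrt{(1-a^2)^++w(s)^2}},\qquad F_a(x)=x_1-\int_0^{x_2}q_a(s)\,ds.
\]
We have $q_{-a}=-q_a$ and $|q_a|\le|a|/w$. Hence $F_a(x)$ is continuous in $(a,x)$ and
\begin{equation}\label{eq:Fa}
 |F_a(x)-F_a(y)|\le(1+|a|)\,\Omega(|x-y|).
\end{equation}
The derivative of $q_a$ in $a$ is $(1+w^2)(1-a^2+w^2)^{-3/2}$ for $|a|<1$, and $1/w$ for $|a|>1$. Therefore
\begin{equation}\label{eq:qa}
 q_a-q_b\ge(a-b)/2\qquad\text{for }a>b.
\end{equation}
Call \emph{planar lines} the level sets of the functions $F_a$ and the horizontal lines $\{x_2=\mathrm{const}\}$. By \eqref{eq:qa}, two distinct points lie on exactly one planar line, and each $F_a$ is monotone along each planar line. Thus
\[
 \bar d(x,y)=\frac12\int_{-1}^1|F_a(x)-F_a(y)|\,da
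 =\int_0^1\max\Bigl\{|x_1-y_1|,\Bigl|\int_{x_2}^{y_2}q_a(s)\,ds\Bigr|\Bigr\}\,da
\]
is additive along planar lines. For $0<a<1$ we have $a/2\le q_a\le a/\sqrt{1-a^2}$. So $\bar d$ is bi-Lipschitz equivalent to the Euclidean distance, and the planar lines are isometric to $\R$.

As $s$ approaches $C$, $q_a(s)$ tends to $a/\sqrt{1-a^2}$ for $0<a<1$. The substitution $a=\sin\phi$ shows that
\[
 \int_0^1\max\Bigl\{|v_1|,\frac{a|v_2|}{\sqrt{1-a^2}}\Bigr\}\,da=|v|.
\]
By dominated convergence, $\bar d(x,y)/|x-y|\to1$ as $x$ and $y$ tend to a point of $\R\times C$.

\emph{Step 3: the distance in space.} Write $\bar x=(x_1,x_2)$ for $x\in\R^3$, and put
\[
 d_0(x,y)=\sqrt{\bar d(\bar x,\bar y)^2+|x_3-y_3|^2}.
\]
For each planar line $L$, the set $L\times\R$ is isometric to the Euclidean plane. Let $\LL$ consist of the straight lines of all these planes. Two distinct points lie on exactly one member of $\LL$. The function $z$ and the functions $F_a$, regarded as functions on $\R^3$, are $\LL$-monotone.

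Let $f_k$ enumerate the functions $(F_a-b)/(1+|a|)$, where $a$ is rational and $b$ runs through a countable dense set of values with $m(\{F_a=b\})=0$. Let $K\subset K_0$ be a compact set of positive measure on which no $f_k$ has a zero. Then (1) holds.

To check (2), let $x,p,y$ be as in that condition. Then $\bar d(\bar x,\bar p)+\bar d(\bar p,\bar y)=\bar d(\bar x,\bar y)$. The three points do not lie in one of the planes $L\times\R$, since otherwise $p\in[x,y]$. Hence $\bar x\ne\bar y$, and $\bar p$ is not on the planar line $L$ through $\bar x$ and $\bar y$. It suffices to find a rational $a$ such that $F_a(p)$ lies outside the closed interval with endpoints $F_a(x)$ and $F_a(y)$. If $L$ is a level set of $F_{a_0}$, any $a$ near $a_0$ works. If $L$ is horizontal, any large $a$ works: in this case $F_a(x)-F_a(y)$ does not depend on $a$, whereas $|F_a(p)-F_a(x)|\to\infty$ by \eqref{eq:qa}.

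For (3) and (4) we take $u_0(x)=x_1$ and
\[
 \Phi^1(r,x)=x+(r,0,0),\qquad\Phi^2(r,x)=x+\Bigl(\int_{x_2}^{x_2+r}q_1(s)\,ds,\ r,\ 0\Bigr).
\]
The second formula for $\bar d$ shows that $u_0$ is $1$-Lipschitz and has unit speed along these lines. Every $F_a$ increases along $L^1_x$. Along $L^2_x$, the function $F_a$ is nondecreasing for $a\le1$ and nonincreasing for $a\ge1$.

Proposition~\ref{prop:construction}, with $\mu=m|_K/m(K)$, now gives $d$ and $\nu$ and proves (iii). By \eqref{eq:Fa}, there is a constant $M$ such that
\begin{equation}\label{eq:compare}
 M^{-1}|x-y|\le d(x,y)\le M\,\Omega(|x-y|).
\end{equation}

\emph{Step 4: proof of (ii).} Let $x\in K$. By Step 2 and Proposition~\ref{prop:construction}(ii), $d$ differs from the Euclidean distance by $o(r)$ on $B(x,r)$. Together with \eqref{eq:compare}, this identifies the tangent at $x$. It also shows that if $A$ is geodesically porous for $d$ and $x\in A\cap K$, then for some $\epsilon>0$ and arbitrarily small $r$ the ball $B(x,r)$ contains a ball of radius $\epsilon r$ that misses $\overline A$. As in Proposition~\ref{prop:diffuse}, it follows that $A\cap K$ is $m$-negligible.

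\emph{Step 5: proof of (i).} Geodesics of different lengths separate linearly, so we may assume that $\gamma$ and $\tilde\gamma$ have the same length $l>0$. Put $x=\gamma_0$, $p=\gamma_t$, $\tilde p=\tilde\gamma_t$ and $D=d(p,\tilde p)$. Below, $M$ denotes constants that may depend on the two geodesics but not on $t$. We claim that, after possibly exchanging the geodesics,
\begin{equation}\label{eq:claim}
 |p-x|\le M\,\Omega(\Omega(D)).
\end{equation}

If both geodesics lie in one plane $L\times\R$, they run along different half-lines of it. Then $d_0(x,p)\le Md_0(p,\tilde p)\le MD$, and \eqref{eq:claim} follows. Otherwise neither geodesic is parallel to the $x_3$-axis, and they project into different planar lines $L$ and $\tilde L$ through $\bar x$. We may assume that $L$ is a level set of some $F_a$. Then
\[
 |p-x|\le M|\bar p-\bar x|\le M\,\Omega(|p_2-x_2|).
\]
If $\tilde L$ is horizontal, then $|p_2-x_2|=|p_2-\tilde p_2|\le MD$. If $\tilde L$ is a level set of $F_b$, then $b\ne a$, and \eqref{eq:qa}, \eqref{eq:Fa} and \eqref{eq:compare} give
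\[
 \tfrac12|a-b|\,|p_2-x_2|\le|F_b(p)-F_b(x)|=|F_b(p)-F_b(\tilde p)|\le M\,\Omega(D).
\]
This proves \eqref{eq:claim}. With \eqref{eq:compare} we obtain $tl=d(x,p)\le M\,\Omega_3(D)$. In view of \eqref{eq:Omega}, this excludes $D\le\theta(t)$ for small $t$.
\end{proof}

\subsection{Comparison with the earlier criteria}

The measure of Lemma~\ref{lem:thin} also gives a space in which Corollary~\ref{cor:doubling} applies, although the hypotheses of \cite{AR,CH,CM,Ke,LMS} are violated.

\begin{example}\label{ex:new}
Take $m$ and $K=K_0$ from Lemma~\ref{lem:thin} in $\R^2$, and let $\mu=m|_K/m(K)$. Let $\tau$ be the motion invariant measure on straight lines, normalized so that the lines meeting a segment have measure equal to its length. Since $K$ is compact and $\HH^1(K)=0$, there is a strictly decreasing sequence $0<r_j\le j^{-2}$ such that
\[
 \tau(\{L:\dist(L,K)\le r_{j+1}\})\le r_j^2.
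\]
Put $\omega_j=1$ for even $j$ and $\omega_j=1/j$ for odd $j$. Let $\omega(L)=\omega_j$ if $r_{j+1}<\dist(L,K)\le r_j$, and $\omega(L)=1$ for all other lines. Define
\[
 d(x,y)=\|x-y\|_{\ell^1}+d'(x,y),\qquad d'(x,y)=\int_{\{L\,:\,L\cap[x,y]\ne\emptyset\}}\omega\,d\tau.
\]
As $0<\omega\le1$, the distance $d$ is bi-Lipschitz equivalent to the Euclidean one and its geodesics are exactly the segments. So it is strongly non-branching, and $m$ is doubling for it.

Let $x\in K$ and $s_j=r_j/j$. On $B(x,r_j)$, the distance $d'$ differs from $\omega_j$ times the Euclidean distance by at most $r_j^2=o(s_j)$. The scales $s_j$ with even $j$ thus produce the tangent with the strictly convex norm $\|\cdot\|_{\ell^1}+|\cdot|$. Hence Corollary~\ref{cor:doubling} applies to $\mu$.

Along odd $j$, on the other hand, for each $y\in x+(0,\infty)^2$ we have
\[
 d(x+v,y)=d(x,y)-v_1-v_2+o(s_j),\qquad d(x,x+v)=\|v\|_{\ell^1}+o(s_j),
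\]
uniformly for $|v|\le s_j$. Taking two points $y,\tilde y$ of this quadrant equidistant from $x$, we see that \eqref{eq:LMS} fails at every $x\in K$. The twist condition \cite[Definition~2.1]{LMS} for $d^2$ fails as well. It would require that, for a fixed proportion of the points $x+v$ of each small ball around $x$,
\[
 d^2(x+v,y')-d^2(x,y')<d^2(x+v,\tilde y)-d^2(x,\tilde y)\qquad\text{for all $y'$ near $y$}.
\]
Since $d(x,y')-d(x,\tilde y)$ takes both signs, this confines $v$ to a strip $|v_1+v_2|=o(s_j)$. The relative measure of such a strip tends to zero for any doubling measure.

Finally, the lines through two points of $K$ cover a set of dimension less than $2$. Pick a point $y$ outside it. The compact sets $K_t=\{\gamma_t:\gamma_0\in K,\ \gamma_1=y\}$, $0\le t<1$, are pairwise disjoint, so any $\sigma$-finite measure $m'$ vanishes on all but countably many of them. Consequently, whichever reference measure $m'\gg\mu$ is used, assumption (b) fails for $\nu=\delta_y$. So does every contraction bound $m'(K_t)\ge f(t)\,m'(K)$ with $f$ positive for small $t$.
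\end{example}

The measures in this section are singular with respect to the Lebesgue measure, and we have not shown that the space in Theorem~\ref{thm:rate} is doubling. This leaves two questions.

\begin{question}
\begin{itemize}
\item[(i)] Can the assumption on the tangents be omitted from Corollary~\ref{cor:doubling} if $m$ is Ahlfors regular, or if it supports a Poincar\'e inequality?
\item[(ii)] Does Theorem~\ref{thm:rate} hold with $\mu$ absolutely continuous with respect to a measure that is doubling on all of $(\R^3,d)$?
\end{itemize}
\end{question}

\end{document}
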